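\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Continuity of the KL-optimality criterion:\\ a counterexample and a short proof\\ of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Aletti, May and Tommasi on KL-optimum designs states that the KL-criterion is locally Lipschitz in the Wasserstein metric if the divergence is Lipschitz in the experimental condition and satisfies a domination condition. As printed, the statement is false: the criterion can be discontinuous. A one-line coupling inequality proves it, with a global constant, once the Lipschitz bound is uniform in the parameter, as the original proof tacitly requires. Under the printed hypotheses alone, the same line proves it in total variation. Their general convergence theorem for the first order algorithm is also false. We prove convergence, at rate $O(\log n/n)$ from a non-singular start, for Gaussian linear models with a common variance and, under the domination condition, for generalized linear models with a common family and link whose divergence has positive curvature in the linear predictor.
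\end{abstract}

\section{Introduction}

When two statistical models are proposed for the same response, an experiment should be run where they are easiest to tell apart. For Gaussian regression this leads to the T-criterion of \cite{AF}, and for general distributions to the KL-criterion of \cite{LTT}. The KL-criterion is concave \cite{LTT} and upper semi-continuous \cite{MT}. Continuity is more delicate. It is known for the T-criterion with a compact parameter set and a jointly continuous model (see \cite{Mog}), while related criteria can jump at singular designs (see \cite{PP}).

In \cite[Theorem 2]{AMT}, the KL-criterion is stated to be locally Lipschitz under two assumptions which do not involve compactness of the parameter set. The proof, the only one we know of, extends the criterion to a normed space of signed measures. It then uses a continuity theorem for concave functions on Banach spaces, and Kantorovich--Rubinstein duality. The result is applied, together with \cite{AMT10}, to the convergence of the first order algorithm.

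Our aim is a simpler proof. \emph{The theorem as printed cannot be proved, because it is false.} We prove instead two corrected forms of it. One keeps the hypotheses and changes the metric. The other keeps the metric and adds a uniformity condition, weaker than the one used implicitly in \cite{AMT}. Both follow from one inequality and the definition of the metric. The underlying fact, that an infimum of $L$-Lipschitz functions is $L$-Lipschitz, is classical (see for instance \cite{McS}).

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:cont} contains the counterexamples, the short proof (Theorem~\ref{th:main}), and a converse showing that the same argument accounts for every case in which the printed theorem is true. The remaining sections are not needed for that proof. In Section~\ref{sec:alg} we show that the first order algorithm may fail even when the criterion is Lipschitz, and in Section~\ref{sec:glm} we prove its convergence, without using continuity, for a class of generalized linear models. Section~\ref{sec:ex} illustrates the extent of that class.

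\section{Framework and notations}\label{sec:frame}

The experimental domain is a compact set $\X\subset\R^q$, and $\Xi$ is the set of designs, that is, of Borel probability measures on $\X$. The first model $f_1(y|x)$ is completely specified. The second, $f_2(y|x;\beta)$, has a parameter $\beta\in\Theta_2\subset\R^d$; in \cite{AMT} the set $\Theta_2$ is open or, alternatively, compact. Put
\[
g_\beta(x)=\int \log\frac{f_1(y|x)}{f_2(y|x;\beta)}\,f_1(y|x)\,\mu(dy)\ \ge 0,
\qquad
\J(\xi,\beta)=\int_\X g_\beta\,d\xi ,
\]
where $\mu$ is a dominating measure. The KL-criterion, denoted by $I_{2,1}$ in \cite{AMT}, is
\[
I(\xi)=\inf_{\beta\in\Theta_2}\J(\xi,\beta).
\]
A design is \emph{regular} if this infimum is attained at exactly one point. We write $I^*=\sup_\Xi I$, and $\Xi^*$ for the set of \emph{KL-optimum} designs, at which $I=I^*$.

Every family of non-negative functions $g_\beta$ comes from a pair of models, because the divergence between $N(0,1/2)$ and $N(\sqrt{g_\beta(x)},1/2)$ is $g_\beta(x)$.

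The Kantorovich--Wasserstein and total variation metrics are
\[
d_w(\xi_1,\xi_2)=\inf E|X_1-X_2|,\qquad
d_{tv}(\xi_1,\xi_2)=\inf P(X_1\ne X_2),
\]
with infima over all couplings $X_1\sim\xi_1$, $X_2\sim\xi_2$ (see \cite{GS}). The first is the metric of \cite{AMT}. It metrizes weak convergence and makes $\Xi$ compact. Continuity refers to $d_w$ unless we say otherwise.

\section{Continuity of the KL-criterion}\label{sec:cont}

In our notation, the two hypotheses of \cite[Theorem 2]{AMT} are the following.

\begin{assumption}\label{as:lip}
For each $\beta\in\Theta_2$, the function $g_\beta$ has a finite Lipschitz constant $\Lip(g_\beta)$.
\end{assumption}

\begin{assumption}\label{as:dom}
There is $M>0$ such that every $\beta\in\Theta_2$ satisfies $g_\beta\ge g_{\tilde\beta}$ on $\X$ for some $\tilde\beta$ in
\[
\Theta_M=\{\beta\in\Theta_2: g_\beta\le M \text{ on }\X\}.
\]
\end{assumption}

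The constant in Assumption~\ref{as:lip} may depend on $\beta$. This is the meaning intended in \cite{AMT}: Example 1 there is presented as satisfying the assumption, and it contains the functions $(\beta+1)x^\beta$ on $[0,1]$ for all $\beta>1$. The two assumptions do not imply continuity.

\begin{example}[$I$ is not continuous]\label{ex:one}
Let $\X=[0,1]$ and $\Theta_2=(0,\infty)$, and compare $N(0,1/2)$ with $N(e^{-\beta x},1/2)$. Then $g_\beta(x)=e^{-2\beta x}$ is smooth and at most $1$, so both assumptions hold, with $M=1$. Letting $\beta\uparrow\infty$ gives
\[
I(\xi)=\xi(\{0\}).
\]
Thus $I(\delta_0)=1$ and $I(\delta_{1/n})=0$, although $d_w(\delta_{1/n},\delta_0)=1/n$.
\end{example}

Compactness of $\Theta_2$ and joint continuity do not restore the Lipschitz property.

\begin{example}[$I$ is not locally Lipschitz]\label{ex:two}
Let $\X=\Theta_2=[0,1]$, $g_0=1$, and $g_\beta(x)=1-\min(\beta,x/\beta)$ for $\beta>0$. This function is continuous in $(x,\beta)$ and satisfies both assumptions. Since $\min(\beta,x/\beta)\le\sqrt x$, with equality at $\beta=\sqrt x$, we have $I(\delta_x)=1-\sqrt x$.
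\end{example}

The proof in \cite{AMT} goes wrong at the bound $|\int g_\beta\,d\nu|\le M\|\nu\|_{\mathcal V}$, asserted for $\beta\in\Theta_M$ and signed measures $\nu$, where $\|\cdot\|_{\mathcal V}$ is dual to the Lipschitz norm. For $\nu=\delta_x-\delta_{x'}$ this bound gives $\Lip(g_\beta)\le M$, whereas only $g_\beta\le M$ is known. Part (ii) below covers every case in which that step is valid.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:lip} hold, and let $\xi_1,\xi_2\in\Xi$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:dom},
\[
|I(\xi_1)-I(\xi_2)|\le M\,d_{tv}(\xi_1,\xi_2).
\]
\item[(ii)] If $\Lip(g_\beta)\le L$ for all $\beta\in\Theta_2$, or if Assumption~\ref{as:dom} holds and $\Lip(g_\beta)\le L$ for all $\beta\in\Theta_M$, then
\[
|I(\xi_1)-I(\xi_2)|\le L\,d_w(\xi_1,\xi_2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho(x,x')$ be $M\mathbf 1_{\{x\ne x'\}}$ in (i) and $L|x-x'|$ in (ii). In each case $I$ is the infimum of $\J(\cdot,\beta)$ over a set of parameters, $\Theta_M$ or $\Theta_2$, for which $g_\beta(x)\le g_\beta(x')+\rho(x,x')$. For such a $\beta$ and any coupling $X_1\sim\xi_1$, $X_2\sim\xi_2$,
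\begin{equation}\label{eq:line}
I(\xi_1)\ \le\ E\,g_\beta(X_1)\ \le\ E\,g_\beta(X_2)+E\,\rho(X_1,X_2).
\end{equation}
Take the infimum over $\beta$ and over couplings, and then exchange $\xi_1$ and $\xi_2$.
\end{proof}

If Assumption~\ref{as:lip} is read with a constant independent of $\beta$, part (ii) is the whole of \cite[Theorem 2]{AMT}, with a global constant and without Assumption~\ref{as:dom}. With the printed reading, Example~\ref{ex:one} attains equality in (i) for $\delta_0$ and $\delta_x$, however small $x>0$ is.

Uniformity is also necessary, once each $g_\beta$ is replaced by its Pasch--Hausdorff envelope
\[
g_\beta^L(x)=\min_{x'\in\X}\{g_\beta(x')+L|x-x'|\},
\]
which is $L$-Lipschitz and satisfies $g_\beta^L\le g_\beta$. The selection argument below is borrowed from duality in distributionally robust optimization \cite{BM,ZYG}.

\begin{theorem}\label{th:conv}
Under Assumption~\ref{as:lip}, $I$ is locally Lipschitz on $(\Xi,d_w)$ if and only if, for some $L\in[0,\infty)$,
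\begin{equation}\label{eq:env}
I(\xi)=\inf_{\beta\in\Theta_2}\int_\X g_\beta^L\,d\xi\qquad\text{for all }\xi\in\Xi .
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:env} holds, apply \eqref{eq:line} to the functions $g_\beta^L$. Conversely, a locally Lipschitz function on a compact metric space is Lipschitz; let $L$ be a constant for $I$. Fix $\beta$, $\varepsilon>0$ and a dense sequence in $\X$. Let $T(x)$ be the first term $x'$ of the sequence with $g_\beta(x')+L|x-x'|<g_\beta^L(x)+\varepsilon$. The map $T$ is Borel, and for $X\sim\xi$,
\[
I(\xi)\le I(\xi\circ T^{-1})+L\,E|X-T(X)|
\le E\big[g_\beta(T(X))+L|X-T(X)|\big]\le\int_\X g_\beta^L\,d\xi+\varepsilon .
\]
This gives one inequality in \eqref{eq:env}, and $g_\beta^L\le g_\beta$ gives the other.
\end{proof}

In \cite[Section 5]{AMT}, continuity is invoked to justify a stopping rule and a regularization. Both conclusions hold under the printed assumptions.

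\begin{corollary}\label{cor:use}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(i)] The set $\Xi^*$ is non-empty, and $I(\xi_n)\to I^*$ implies $d_w(\xi_n,\Xi^*)\to0$.
\item[(ii)] Let Assumption~\ref{as:dom} hold too, and fix $\tilde\xi\in\Xi$ and $\gamma\in(0,1)$. If $\xi_\gamma$ maximizes $\xi\mapsto I((1-\gamma)\xi+\gamma\tilde\xi)$, then $I(\xi_\gamma)\ge I^*-2M\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
As an infimum of continuous functions, $I$ is upper semi-continuous. Hence every limit point of a maximizing sequence lies in $\Xi^*$, and compactness gives (i). By Theorem~\ref{th:main}(i), the function maximized in (ii) differs from $I$ by at most $M\gamma$.
\end{proof}

\section{The first order algorithm}\label{sec:alg}

The algorithm of \cite{LTT}, with the exact line search of \cite{AMT10}, updates a regular design $\xi_n$ as follows.
\begin{enumerate}
\item[a)] Let $\beta_n$ minimize $\J(\xi_n,\cdot)$, and let $x_n$ maximize $g_{\beta_n}$ on $\X$.
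\item[b)] Set $\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\delta_{x_n}$, where $\alpha_n\in[0,1]$ is chosen to maximize $I(\xi_{n+1})$.
\end{enumerate}
According to \cite[Theorem 3]{AMT}, $I(\xi_n)\to I^*$ whenever all the iterates are regular. This fails even for a Lipschitz criterion. The next example adapts Wolfe's zigzag for steepest descent \cite{Wolfe}; see \cite[Section 4]{ZG} for another non-smooth failure of the same type of algorithm.

\begin{example}[Regular iterates do not ensure convergence to an optimum]\label{ex:three}
Let $\Theta_2$ be $(-\pi/3,\pi/3)$ or its closure, and let
\[
\X=\{(1,0),(-1,2),(-1,-2)\},\qquad g_\beta(x)=3-\langle x,(\cos\beta,\sin\beta)\rangle .
\]
Both assumptions hold, and $I$ is $1$-Lipschitz by Theorem~\ref{th:main}. The criterion depends only on the mean $z$ of $\xi$. If $z\ne0$ has polar angle in $(-\pi/3,\pi/3)$, this angle is the unique minimizing $\beta$, and $I(\xi)=3-|z|$. Starting from $\xi_0=\delta_{(1,0)}$, we claim that the means $z_n$ stay in
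\[
S=\{(s,t): s>0,\ |t|\le s,\ s^2+t^2\le1\}.
\]
Let $z_n=(s,t)\in S$. The point $x_n$ minimizes $\langle x,z_n\rangle$, so by symmetry we may suppose that $t\le0$ and $x_n=(-1,2)$. As $\langle x_n,z_n\rangle<0$, the point $z'$ of the segment $[z_n,x_n]$ closest to the origin is interior to it. The vector $v=(2-t,1+s)$ is normal to the segment and $\langle v,z_n\rangle=2s+t>0$, so $z'$ is a positive multiple of $v$. From $0<1+s\le2\le2-t$ and $|z'|\le|z_n|$ we get $z'\in S$. Near $z'$ the criterion equals $3-|z|$. It therefore has a strict local maximum on the segment at $z'$, and concavity gives $z_{n+1}=z'$.

So every $\xi_n$ is regular and $I(\xi_n)<3$. However, equal weights at $(-1,\pm2)$ give $I=7/2$. Hence $I^*-I(\xi_n)$ and $d_w(\xi_n,\Xi^*)$ are at least $1/2$ for all $n$.
\end{example}

\subsection{Continuity and convergence for GLM}\label{sec:glm}

Consider two generalized linear models with the same response family, dispersion and link. Let $\theta(x)$ and $h(x)^T\beta$ be their linear predictors, and let $D(\theta,\eta)$ be the divergence between the responses with predictors $\theta$ and $\eta$. Primes denote derivatives in $\eta$.

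\begin{assumption}\label{as:glm}
$\Theta_2=\R^d$ and $g_\beta(x)=D(\theta(x),h(x)^T\beta)$, where $\theta$ and $h$ are Lipschitz, $h(\X)$ spans $\R^d$, and $D:\R^2\to[0,\infty)$ is of class $C^2$ with $D(\theta,\theta)=0$ and $D''>0$.
\end{assumption}

The conditions on $D$ hold for Gaussian linear, logistic and Poisson log-linear regression. Assumption~\ref{as:glm} implies Assumption~\ref{as:lip}. By convexity it also gives
\begin{equation}\label{eq:coer}
D(\theta(x),\eta)\ge\kappa\,(|\eta-\theta(x)|-1),\qquad
\kappa=\min_{x\in\X,\ \pm}D(\theta(x),\theta(x)\pm1)>0 .
\end{equation}
Thus the closed convex set $\Theta_M$ is compact. Call $\xi$ \emph{non-singular} if $H(\xi)=\int hh^T d\xi$ is invertible. In that case $\J(\xi,\cdot)$ is coercive by \eqref{eq:coer} and has the positive definite Hessian $\int D''\,hh^Td\xi$, so $\xi$ is regular.

For these models the printed continuity theorem is correct.

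\begin{corollary}\label{cor:glm}
Under Assumptions~\ref{as:dom} and \ref{as:glm}, $I$ is Lipschitz on $(\Xi,d_w)$.
\end{corollary}

\begin{proof}
For $\beta\in\Theta_M$, the maps $x\mapsto(\theta(x),h(x)^T\beta)$ are uniformly Lipschitz and take values in a fixed compact rectangle, on which $D$ is Lipschitz. Apply Theorem~\ref{th:main}(ii).
\end{proof}

We turn to the algorithm. Convergent design sequences for criteria with a singular optimum were studied in \cite{Atw}. Complexity bounds for A-optimality are given in \cite{Ahi}, assuming that $h(x)^TH(\xi_n)^{-1}h(x)$ stays bounded. We avoid such an assumption by following $\det H(\xi_n)$, a device familiar from D-optimality \cite{Wynn} and online learning \cite{HAK}. The optimum is allowed to be singular.

\begin{theorem}\label{th:alg}
Let Assumption~\ref{as:glm} hold and let $\xi_0$ be non-singular. Suppose also that Assumption~\ref{as:dom} holds, or that $D''$ is constant (the Gaussian linear case). Then either the algorithm reaches $\Xi^*$ in finitely many steps, or all the iterates are non-singular and
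\[
I^*-I(\xi_n)=O\Big(\frac{\log n}{n}\Big),\qquad d_w(\xi_n,\Xi^*)\to0 .
\]
\end{theorem}

\begin{proof}
Suppose that $\Xi^*$ is never reached. Write $I_n=I(\xi_n)$, $\varepsilon_n=I^*-I_n>0$, $\J_n=\J(\xi_n,\cdot)$, $H_n=H(\xi_n)$ and $h_n=h(x_n)$. For $\xi^*\in\Xi^*$, the choice of $x_n$ gives
\begin{equation}\label{eq:up}
g_{\beta_n}(x_n)\ge\J(\xi^*,\beta_n)\ge I^* .
\end{equation}

\emph{The line search.} Let $\xi_n$ be non-singular. Then so is $(1-\alpha)\xi_n+\alpha\delta_{x_n}$ for $\alpha\in[0,1)$. Its minimizing parameter $\beta(\alpha)$ is $C^1$ by the implicit function theorem, so its criterion has derivative $g_{\beta(\alpha)}(x_n)-\J_n(\beta(\alpha))$ in $\alpha$. This is positive at $0$ by \eqref{eq:up}, whence $\alpha_n>0$ and $I_{n+1}>I_n\ge0$. If $\alpha_n=1$, then $I(\delta_{x_n})>0$, which forces $h_n=0$. But then $I_{n+1}=g_{\beta_n}(x_n)\ge I^*$, which we have excluded. By induction, every $\xi_n$ is non-singular and $0<\alpha_n<1$. The derivative vanishes at $\alpha_n$, and therefore
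\begin{equation}\label{eq:ls}
g_{\beta_{n+1}}(x_n)=\J_n(\beta_{n+1})=I_{n+1}.
\end{equation}

\emph{The constants.} There are $0<a\le A$, independent of $n$, with $aH_n\preceq\nabla^2\J_n\preceq AH_n$ on the segment $[\beta_n,\beta_{n+1}]$. This is clear if $D''$ is constant. Under Assumption~\ref{as:dom} it holds because each $\beta_n$, being a unique minimizer, lies in the compact convex set $\Theta_M$. Next, the set
\[
K=\{(x,\eta)\in\X\times\R: I_1\le D(\theta(x),\eta)\le I^*\}
\]
is compact by \eqref{eq:coer}, and $D'$ does not vanish on it since $I_1>0$. So $0<b\le|D'|\le B$ on $K$ for some constants $b,B$.

\emph{One step.} Put $t_n=\alpha_n/(1-\alpha_n)$, $u=\beta_{n+1}-\beta_n$ and
\[
Q=u^TH_nu,\qquad s=|h_n^Tu|,\qquad \lambda=D'(\theta(x_n),h_n^T\beta_{n+1}),\qquad v_n=h_n^TH_n^{-1}h_n .
\]
By \eqref{eq:ls}, $b\le|\lambda|\le B$. As $\eta$ moves from $h_n^T\beta_{n+1}$ to $h_n^T\beta_n$, the value $D(\theta(x_n),\eta)$ crosses the interval $[I_{n+1},I^*]$, by \eqref{eq:up} and \eqref{eq:ls}. During the crossing $|D'|\le B$, so $s\ge\varepsilon_{n+1}/B$. The first order conditions are $\nabla\J_n(\beta_n)=0$ and $\nabla\J_n(\beta_{n+1})=-t_n\lambda h_n$. With the Hessian bounds and \eqref{eq:ls}, they give
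\[
aQ\le t_n|\lambda|s\le AQ,\qquad
\varepsilon_n-\varepsilon_{n+1}=\J_n(\beta_{n+1})-\J_n(\beta_n)\ge aQ/2 .
\]
Also $s^2\le v_nQ$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:two}
\varepsilon_n-\varepsilon_{n+1}\ge c\,t_n\varepsilon_{n+1},\qquad t_nv_n\ge c\,\varepsilon_{n+1},
\qquad c=\min\Big\{1,\frac{ab}{2AB},\frac{a}{B^2}\Big\}.
\end{equation}

\emph{The determinant.} The first inequality in \eqref{eq:two} yields $\varepsilon_n/\varepsilon_{n+1}\ge1+ct_n\ge(1+t_n)^c$. Since $H_{n+1}=(H_n+t_nh_nh_n^T)/(1+t_n)$, the second one then gives
\[
\frac{\det H_{n+1}}{\det H_n}=\frac{1+t_nv_n}{(1+t_n)^d}\ge(1+c\,\varepsilon_{n+1})\Big(\frac{\varepsilon_{n+1}}{\varepsilon_n}\Big)^{d/c}.
\]
Multiply over $n<N$. As $\varepsilon_n$ decreases and $\det H$ is bounded on $\Xi$, we obtain
\[
(1+c\,\varepsilon_N)^N\,\varepsilon_N^{\,d/c}\le C
\]
with $C$ independent of $N$. Either $\varepsilon_N<1/N$, or
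\[
\frac{Nc\,\varepsilon_N}{1+c\,\varepsilon_0}\le N\log(1+c\,\varepsilon_N)\le\log C+\frac dc\log N .
\]
This proves the rate, and Corollary~\ref{cor:use}(i) gives the convergence of the designs.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Finite experimental domains}
If $\X$ is finite, Assumption~\ref{as:glm} implies Assumption~\ref{as:dom}. Theorem~\ref{th:alg} therefore covers logistic and Poisson regression on a grid. To see the implication, cover $\R^d$ by the finitely many polyhedra
\[
P_\sigma=\{\beta:\ \sigma_x(h(x)^T\beta-\theta(x))\ge0\text{ for all }x\in\X\},\qquad\sigma\in\{-1,1\}^{\X}.
\]
By the Minkowski--Weyl theorem, each non-empty $P_\sigma$ is the sum of a compact polytope contained in $P_\sigma$ and the cone $\{r:\sigma_xh(x)^Tr\ge0\text{ for all }x\}$. Write $\beta=\tilde\beta+r$ accordingly. For every $x$, the number $h(x)^T\tilde\beta$ lies between $\theta(x)$ and $h(x)^T\beta$, so $g_{\tilde\beta}\le g_\beta$. The points $\tilde\beta$ range over a compact set, which provides $M$.

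\subsection{Polynomial and logistic regression on an interval}
The benchmark of \cite[Section 5.1]{AMT} compares Gaussian cubic and quadratic regression on $[-1,1]$. Here $D''$ is constant, so Theorem~\ref{th:alg} applies to any initial design with at least three support points.

In the logistic example of \cite[Section 5.2]{AMT}, $\X=[0,1]$, $h(x)=(x,x^2)^T$ and $\theta$ is a quadratic polynomial. If $\theta(0)\ne0$, then $I(\delta_0)=D(\theta(0),0)>0$, while $I(\delta_x)=0$ for $x>0$. This criterion is thus discontinuous. By Corollary~\ref{cor:glm}, Assumption~\ref{as:dom} fails, so the example lies outside Theorem~\ref{th:alg}.

\section{Conclusions}

Theorems 2 and 3 of \cite{AMT} are false as printed. What is true in the former needs only inequality \eqref{eq:line}: a uniform bound on the divergence gives the Lipschitz property in total variation, and a uniform bound on its slope gives it in the Wasserstein metric. The latter is not repaired by continuity, but it holds, with a rate, for the models of Theorem~\ref{th:alg}.

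We have not proved convergence for the whole class of regular GLMs in \cite[Corollary 1]{AMT}. Rival models from different response families, links for which $D''$ is not positive, and non-Gaussian models violating Assumption~\ref{as:dom} are left for future work.

\end{document}
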